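# Sharp Bounds for Simultaneous Equality Testing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the *simultaneous Equality* problem, two players with private randomness each send one message to a referee, who must decide whether their $n$-bit inputs are equal. With constant error, the cost is known to be $\Theta(\sqrt n)$. In their work on distributed uniformity testing, Fischer, Meir and Oshman bounded this cost from below using the KL-divergence between the referee's outputs on equal and on unequal inputs. We ask whether this divergence is the true price of the problem.

We show that it is, up to an absolute constant, over essentially the whole range of error probabilities in which equal inputs are accepted at least half the time. In the basic one-sided cases, and whenever the error vanishes subexponentially, the constant is exactly 1. One-sided error $1/2$ costs $\sqrt n+\Theta(\log n)$ bits per player, and error $\epsilon\to0$ costs $(1+o(1))\sqrt{n\log(1/\epsilon)}$. Making one player quantum does not change the leading term, while making the players anonymous multiplies the one-sided cost by $\sqrt2$. We also obtain the optimal constant, for one-sided error, in the Babai–Kimmel lower bound for arbitrary functions.

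## 1 INTRODUCTION

Consider two sites that hold copies of a large file, and an auditor who wants to know whether the copies agree. The sites cannot talk to each other and have no common random string. Each sends the auditor a short randomized summary. How long must the summaries be, for a given level of confidence?

This is the Equality function $\mathrm{EQ}_n$ in the private-coin simultaneous model. Call a protocol a *$(p,q)$-protocol* if it accepts equal inputs with probability at least $p$, and unequal inputs with probability at most $q$. Let $\mathsf C_{p,q}(\mathrm{EQ}_n)$ be the least number of bits per player in such a protocol.

Fischer, Meir and Oshman [13] needed this quantity for $p=1-\delta$ and $q=1-\tau\delta$, in order to prove a lower bound on distributed uniformity testing. For constant $\tau>1$ they showed that it has order $\sqrt{\delta n}$. The error probabilities enter their lower bound through the binary KL-divergence
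$$d(p\,\|\,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}.$$
(All logarithms are base 2.) In [13] the divergence is a tool of the proof. We ask whether it is also the answer: is the cost of Equality simply $\sqrt{n\cdot d(p\|q)}$? To our knowledge, the leading constant was not previously known for any fixed nonzero error. Our results are as follows.

*The divergence bound.* The formula is a valid lower bound, with no loss in the constant.

**Theorem 1.1.** *Let $0<\ell<n$ and $q+2^{-\ell}\le p$. If Alice sends $a$ bits and Bob sends $b$ bits in a $(p,q)$-protocol for $\mathrm{EQ}_n$, then*
$$ab\ \ge\ (n-\ell)\cdot d(p\,\|\,q+2^{-\ell}).$$
*This remains true if $a$ and $b$ only bound the information that the messages carry about the inputs, and if Alice's message is quantum.*

*One-sided error and small error.* We give an explicit protocol that meets this bound. We also determine the order of the second term.

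**Theorem 1.2.** *There is an absolute constant $C$ such that for every prime power $Q$ and every $n\ge C\log Q$,*
$$\mathsf C_{1,1/Q}(\mathrm{EQ}_n)=\sqrt{n\log Q}+\Theta(\log(nQ)).$$

**Corollary 1.3.** *If $\epsilon=\epsilon(n)\to0$ and $\log(1/\epsilon)=o(n)$, then $\mathsf C_{1-\epsilon,\epsilon}(\mathrm{EQ}_n)=(1+o(1))\sqrt{n\log(1/\epsilon)}$.*

In particular, at one-sided error $1/2$, making one player quantum saves at most $O(\log n)$ bits. With two quantum players the entire cost is $O(\log n)$ [9].

*Small gaps.* The protocol of [13] sends order $\sqrt{\tau\delta n}$ bits, and so it gains nothing as $\tau\to1$. A different protocol shows that the divergence gives the right order there too.

**Theorem 1.4.** *Let $n$ be sufficiently large, $p\ge1/2$, $q\ge2^{-n}$ and $p-q\ge2^{-\sqrt n}$. Then, with absolute implied constants,*
$$\mathsf C_{p,q}(\mathrm{EQ}_n)=\Theta\Big(\sqrt{n\cdot d(p\|q)}+\log n\Big).$$

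For example, success probability $1/2+\gamma$, for small $\gamma$, costs $\Theta(\gamma\sqrt n+\log n)$ bits. Waiting for the players to sample a common position of a codeword would cost $\sqrt{\gamma n}$.

*Anonymous players.* As in [13], we call a protocol *anonymous* if the players run the same algorithm. Any protocol can be made anonymous at twice the cost, by having each player play both roles. The true factor is $\sqrt2$.

**Theorem 1.5.** *For every fixed prime power $Q$, the cheapest anonymous $(1,1/Q)$-protocol for $\mathrm{EQ}_n$ costs $(1+o(1))\sqrt{2n\log Q}$.*

*Other functions.* Finally, the lower bound extends beyond Equality.

**Theorem 1.6.** *Fix $0<q<p\le1$. Every total Boolean function $f$ whose matrix has at least $2^n$ distinct rows satisfies*
$$\mathsf C_{p,q}(f)\ \ge\ (1-o(1))\sqrt{n\cdot\min\{d(p\|q),\,d(q\|p)\}}.$$

Since $d(q\|1)=\infty$, Equality is asymptotically the cheapest such function at one-sided error $1/Q$.

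We do not determine the leading constant for every fixed pair $(p,q)$. For two-sided error $1/3$, our bounds are $(1-o(1))\sqrt{n/3}$ and $(1+o(1))\sqrt n$. The upper bound comes from Theorem 1.2 with $Q=2$, overturning an acceptance with probability $1/3$.

### 1.1 Related Work

Yao [24] asked for the simultaneous complexity of Equality. Ambainis [2] gave an $O(\sqrt n)$-bit protocol, and Newman and Szegedy [22] proved a lower bound of the same order. Babai and Kimmel [5] showed that for every total function, the private-coin cost is at least a constant times the square root of the deterministic cost. Theorem 1.6 sharpens their theorem. The $\Omega(\sqrt n)$ bound was extended to information cost in [10], and to one quantum player in [8, 16, 19].

The constant has been studied because it is the benchmark for quantum fingerprinting experiments. The best lower bound we know of is due to Arrazola and Touchette [4]. At error $\epsilon$, they show that the two players together send at least $(1-2\epsilon)\sqrt{2n\log e}-O(1)$ bits, which is below $1.7\sqrt n$ for every $\epsilon$. Their bound for information cost is weaker. The experiment of Guan et al. [17] has error $2.6\cdot10^{-5}$, and they quote $32\sqrt n$ bits for the best known classical protocol. At that error and for large $n$, our results place the optimal total between $7.80\sqrt n$ and $7.81\sqrt n$ (take $Q=197^2$), for both communication and information.

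Sharp constants for Equality in one-way and interactive models appear in [20]. Exact rates for solving many instances at once appear in [23]. Neither covers a single instance in our model.

Our lower bound follows the plan of Bottesch, Gavinsky and Klauck [8], as corrected and adapted to asymmetric error in [13]. The plan is to find an input distribution with small collision probability under which the two messages are weakly correlated. Those works obtain the distribution by conditioning on sampled messages. We obtain it by maximizing a potential function. The relation between such potentials and data-processing inequalities is known in information theory; see [3].

Our protocols are built from classical tools, for which we claim no credit. These are comparing a row with a column [2, 5], testing a matrix against random vectors [14], rank-metric codes [12, 15], small-bias spaces [1], and selecting from a random list, as in channel simulation [18]. The anonymous protocol uses the same symmetric identity as Blom's key distribution scheme [7].

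## 2 PRELIMINARIES

*Simultaneous protocols.* Alice and Bob receive $x$ and $y$. Using independent private coins, they send messages $M_A$ and $M_B$ to a referee, who may also be randomized. A protocol has *cost* $c$ if both messages lie in $\{0,1\}^c$. It is a $(p,q)$-protocol for $f$ if it accepts with probability at least $p$ when $f(x,y)=1$, and at most $q$ when $f(x,y)=0$. The least cost of such a protocol is $\mathsf C_{p,q}(f)$. In the notation of [13], this is $\mathsf{SMP}_{q,1-p}(f)$.

We write $P_x$ for the distribution of Alice's message on input $x$. For a distribution $\pi$ on inputs, we write $I_A(\pi)$ for the mutual information $I(X;M_A)$ when $X\sim\pi$. Alice's message *carries at most $a$ bits* if $I_A(\pi)\le a$ for every $\pi$, and similarly for Bob. A message of $a$ bits or qubits carries at most $a$ bits.

*Information theory.* We use the following standard facts [11] about the KL-divergence $D$.

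- **(F1)** If a test accepts $\mu$ with probability at least $p$, and accepts $\nu$ with probability at most $q\le p$, then $D(\mu\|\nu)\ge d(p\|q)$.
- **(F2)** For every $\sigma$ we have $I_A(\pi)\le\sum_x\pi(x)D(P_x\|\sigma)$, with equality when $\sigma=\sum_x\pi(x)P_x$.
- **(F3)** For a nonempty set $S$ of inputs, let $\mathrm{rad}(S)=\min_\sigma\max_{x\in S}D(P_x\|\sigma)$. Then $\mathrm{rad}(S)$ equals the maximum of $I_A(\pi)$ over distributions $\pi$ on $S$. The minimum is attained by a mixture $\sigma$ of the distributions $P_x$, $x\in S$.

*The binary divergence.* We have $d(p\|q)=d(1-p\|1-q)$. For $0\le\alpha<\beta<1$,
$$\frac{(\beta-\alpha)^2}{2\beta}\ \le\ d(\alpha\|\beta)\ln2\ \le\ \frac{(\beta-\alpha)^2}{\beta(1-\beta)}.\tag{1}$$
The left inequality holds because the middle term equals $\int_\alpha^\beta\frac{s-\alpha}{s(1-s)}\,ds$. The right one follows from $\ln z\le z-1$.

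When $q\le1/2\le p$, we also have $\frac12\log\frac1{4q(1-q)}=d(\frac12\|q)\le d(p\|q)\le\log\frac1q$. Hence for $p\ge1/2$ and $0<q<p$,
$$d(p\|q)=\begin{cases}\Theta\big((p-q)^2/(1-q)\big)&\text{if }q\ge1/4,\\ \Theta(\log(1/q))&\text{if }q\le1/3.\end{cases}\tag{2}$$

## 3 A PROTOCOL WITH ONE-SIDED ERROR

In the protocols of [2, 13], the players arrange their codewords in a table, and the referee compares an entry that both of them sent. This loses a constant factor, because a code whose words differ in many entries cannot have rate close to 1.

We have the players send a random linear combination of the rows and of the columns. Then it suffices for two codewords to differ by a matrix of logarithmic *rank*, and this costs almost nothing in rate.

**Lemma 3.1.** *For every prime power $Q$ and every $n\ge2$, we have $\mathsf C_{1,1/Q}(\mathrm{EQ}_n)\le\sqrt{n\log Q}+O(\log(nQ))$.*

Throughout this section, let $t=\log Q$ and $\eta=1/(3Qn^2)$. Let $r$ be the least integer with $Q^{-r}\le\eta$, so that $rt=O(\log(nQ))$.

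### 3.1 Random Vectors with Short Descriptions

The referee must learn which linear combinations were used. Sending them in full would double the cost, so we use the small-bias construction of [1].

**Lemma 3.2.** *There is a random vector $u\in\mathbb F_Q^m$, determined by a seed of $O(\log(mnQ))$ bits, such that for every matrix $\Delta$ over $\mathbb F_Q$ with $m$ rows,*
$$\Pr[u^\top\Delta=0]\le Q^{-\mathrm{rank}\,\Delta}+\eta.$$

*Proof.* Let $k$ be the least integer with $Q^k\ge m/\eta$. The seed is a uniform pair $\xi,\zeta\in\mathbb F_{Q^k}$, and $u_i=\mathrm{Tr}(\zeta\xi^{i-1})$, where $\mathrm{Tr}$ is the trace to $\mathbb F_Q$.

Let $\psi$ be a nontrivial additive character of $\mathbb F_Q$. For a fixed $w\ne0$, the value $u^\top w=\mathrm{Tr}(\zeta\sum_iw_i\xi^{i-1})$ is uniform given $\xi$, unless $\xi$ is a root of a nonzero polynomial of degree less than $m$. Thus $|\mathrm E\,\psi(u^\top w)|\le\eta$.

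The indicator of the event $u^\top\Delta=0$ is the average of $\psi(u^\top w)$ over all $w$ in the column space of $\Delta$. Taking expectations, $w=0$ contributes $Q^{-\mathrm{rank}\,\Delta}$, and the other vectors together contribute at most $\eta$. □

### 3.2 From Rank-Metric Codes to a Protocol

*Proof of Lemma 3.1.* Let $m=\lceil\sqrt{n/t}\,\rceil+r$. We use the code of Delsarte and Gabidulin [12, 15]. It consists of the $\mathbb F_Q$-linear maps
$$z\mapsto\sum_{i=0}^{m-r}c_iz^{Q^i},\qquad c_i\in\mathbb F_{Q^m},$$
on $\mathbb F_{Q^m}$, viewed as $m\times m$ matrices over $\mathbb F_Q$. A nonzero polynomial of this form has at most $Q^{m-r}$ roots, so its matrix has rank at least $r$. The code is linear and has $Q^{m(m-r+1)}\ge2^n$ elements. We can therefore encode each input $x$ as a matrix $E(x)$, with $\mathrm{rank}(E(x)-E(y))\ge r$ whenever $x\ne y$.

Alice and Bob draw independent vectors $u$ and $v$ from Lemma 3.2.

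- Alice sends the seed of $u$, the row vector $u^\top E(x)$, and the pair $(i,x_i)$ for a uniform $i\in[n]$.
- Bob sends the seed of $v$, the column vector $E(y)v$, and the pair $(j,y_j)$ for a uniform $j\in[n]$.

The referee rejects if $(u^\top E(x))v\ne u^\top(E(y)v)$. It also rejects if $i=j$ and $x_i\ne y_j$. Otherwise it accepts.

Equal inputs are always accepted. Suppose that $x\ne y$, and let $\Delta=E(x)-E(y)$. By Lemma 3.2, we have $u^\top\Delta=0$ with probability at most $2\eta$. For any fixed $u$ with $u^\top\Delta\ne0$, the same lemma gives $u^\top\Delta v=0$ with probability at most $1/Q+\eta$. So the first check passes with probability at most $1/Q+3\eta=(1+n^{-2})/Q$.

The second check is independent of the first, and passes with probability at most $1-n^{-2}$. Both pass with probability at most $1/Q$. The cost is $mt+O(\log(nQ))=\sqrt{nt}+O(\log(nQ))$. □

## 4 THE SMALL-GAP CASE

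When $p$ is close to $q$, an exact comparison gives the referee more evidence than it needs. In our next protocol, Alice sends one symbol of her codeword. Bob names a random test that happens to be slightly biased in favor of *his* codeword. The smaller the bias, the more common such tests are, and the fewer bits he needs to name one.

**Lemma 4.1.** *Let $n\ge12$, $0\le\alpha\le1/2$ and $\alpha<\beta\le3/4$, and put $K=(\beta-\alpha)^2/\beta$. Then $\mathsf C_{1-\alpha,1-\beta}(\mathrm{EQ}_n)=O(\sqrt{nK}+\log n)$.*

*Proof.* We may assume that $K\ge1/n$. Otherwise we increase $\beta$ until $K=1/n$, which only makes the task harder. This is possible because $K\ge1/12$ at $\beta=3/4$.

Let $g=\beta-\alpha$ and $N=\lceil\sqrt{n/K}\,\rceil$. Then $N\le n$ and $1/N\le K\le g$. Define
$$\alpha_0=\lfloor\alpha N\rfloor/N,\qquad\beta_0=\beta+g/4.$$
We have $\beta_0\le15/16$ and $\beta_0-\alpha_0\le9g/4$.

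*Alice's message.* Let $\Sigma$ be the field of size $2^s$, where $s=\lceil18n/N\rceil+\lceil\log N\rceil$. A Reed–Solomon code of dimension $\lceil N/18\rceil$ gives an encoding $E:\{0,1\}^n\to\Sigma^N$ in which distinct codewords agree on at most $N/18$ positions. Alice sends $(i,E(x)_i)$ for a uniform $i\in[N]$. This takes $O(\sqrt{nK}+\log n)$ bits.

*Tables.* A *table* is a function $T:[N]\times\Sigma\to\{0,1\}$. Bob's message will name a table, and the referee will reject iff $T(i,E(x)_i)=1$. Given $T$, the rejection probability is
$$\bar T(x)=\frac1N\sum_iT(i,E(x)_i).$$
We say that $T$ *fits* $y$ if $\bar T(y)=\alpha_0$.

Draw $T$ with independent Bernoulli$(\beta_0)$ entries. By the method of types [11], it fits a given $y$ with probability $\omega\ge(N+1)^{-2}\,2^{-Nd(\alpha_0\|\beta_0)}$. By (1), $d(\alpha_0\|\beta_0)=O(K)$, and therefore
$$\log(1/\omega)=O(\sqrt{nK}+\log n).$$

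Conditioned on fitting $y$, each entry $T(i,E(y)_i)$ has mean $\alpha_0$ by symmetry, and every other entry still has mean $\beta_0$. So for $x\ne y$,
$$\mathrm E\big[\bar T(x)\mid T\text{ fits }y\big]\ \ge\ \beta_0-\frac{\beta_0-\alpha_0}{18}\ \ge\ \beta+\frac g8.\tag{3}$$

*Bob's message.* Draw independent tables $T_1,T_2,\ldots$, and let $M=\lceil64(n+1)/g^2\rceil$ and $L=\lceil2M/\omega\rceil$. Let $J_y$ be the set of the first $M$ indices whose tables fit $y$. These tables are independent samples from the conditional distribution in (3).

By Hoeffding's inequality, for each pair $x\ne y$ the average of $\bar T_j(x)$ over $j\in J_y$ is at least $\beta$, except with probability $e^{-Mg^2/32}\le e^{-2(n+1)}$. By the Chernoff bound, $J_y\subseteq[L]$ except with probability $e^{-M/4}$. Since $4^ne^{-2(n+1)}+2^ne^{-M/4}<1$, some sequence of tables has both properties for all $x\neq y$. We fix this sequence as part of the protocol.

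Bob sends a uniform element of $J_y$. As $g\ge1/n$, this takes $\lceil\log L\rceil=O(\sqrt{nK}+\log n)$ bits. The referee rejects equal inputs with probability $\alpha_0\le\alpha$, and unequal inputs with probability at least $\beta$. □

## 5 LOWER BOUND FOR EQUALITY

### 5.1 The Hard Distribution, Revisited

We want an input distribution with two properties. It should have no heavy points, so that two independent inputs are rarely equal. Also, learning about the input should be an inefficient way to learn about Alice's message.

As pointed out in [13], large Shannon entropy does not imply the first property. Nevertheless, we work with Shannon entropy. The *maximizer* of our potential has an explicit form, and this form bounds all of its point masses.

**Lemma 5.1.** *Suppose that Alice has $2^n$ possible inputs, and her message carries at most $a$ bits, where $a>0$. For every $0<\ell<n$, there is a distribution $\pi$ on her inputs such that:*

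*(1) $\pi(x)\le2^{-\ell}$ for every $x$, and*

*(2) if $X\sim\pi$, and $Z$ is any finite-valued random variable that is independent of $M_A$ given $X$, then*
$$I(Z;M_A)\le\frac a{n-\ell}\cdot I(Z;X).$$

*Proof.* Let $\lambda=(n-\ell)/a$, and let $\pi$ maximize the continuous function
$$\Psi(\rho)=H(\rho)-\lambda I_A(\rho)$$
over all distributions $\rho$ on the inputs. Comparing with the uniform distribution gives $\Psi(\pi)\ge n-\lambda a=\ell$.

For part (1), let $\sigma=\sum_x\pi(x)P_x$ and $w(x)=2^{-\lambda D(P_x\|\sigma)}\in[0,1]$. Let $W=\sum_xw(x)>0$ and $\rho^*=w/W$. By (F2), every $\rho$ satisfies
$$\Psi(\rho)\ \ge\ H(\rho)+\sum_x\rho(x)\log w(x)\ =\ \log W-D(\rho\|\rho^*),$$
with equality for $\rho=\pi$. Therefore
$$\log W\le\Psi(\rho^*)\le\Psi(\pi)=\log W-D(\pi\|\rho^*).$$
It follows that $\pi=\rho^*$ and $\log W=\Psi(\pi)\ge\ell$. Hence $\pi(x)\le1/W\le2^{-\ell}$.

For part (2), let $\pi_z$ be the distribution of $X$ given $Z=z$. Averaging the inequality $\Psi(\pi_z)\le\Psi(\pi)$ over $z$ gives
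$$H(X\mid Z)-\lambda I(X;M_A\mid Z)\ \le\ H(X)-\lambda I(X;M_A).$$
Since $Z$ and $M_A$ are independent given $X$, the chain rule gives $I(X;M_A)-I(X;M_A\mid Z)=I(Z;M_A)$. Rearranging, $\lambda I(Z;M_A)\le I(Z;X)$. □

*Proof of Theorem 1.1.* Take $\pi$ from Lemma 5.1, and give both players the same input $X\sim\pi$. The referee accepts the resulting pair $(M_A,M_B)$ with probability at least $p$.

The product of the two marginals is what the referee sees when the inputs are drawn from $\pi$ independently. Such inputs are equal with probability at most $2^{-\ell}$, so the referee then accepts with probability at most $q+2^{-\ell}$. By (F1), and by the lemma with $Z=M_B$,
$$d(p\,\|\,q+2^{-\ell})\ \le\ I(M_A;M_B)\ \le\ \frac a{n-\ell}\,I(M_B;X)\ \le\ \frac{ab}{n-\ell}.$$

If Alice's message is quantum, read $P_x$ as a density matrix and $D$ as quantum relative entropy. Facts (F1) and (F2) and the chain rule remain valid, and we conditioned only on the classical variables $X$ and $Z$. The proof is therefore unchanged. □

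### 5.2 Matching the Upper Bounds

*Proof of Corollary 1.3.* For the upper bound, apply Lemma 3.1 with $Q$ the power of two in $[1/\epsilon,2/\epsilon)$. For the lower bound, apply Theorem 1.1 with $\ell=\log(1/\epsilon)=o(n)$, and note that $d(1-\epsilon\|2\epsilon)\ge(1-\epsilon)\log\frac1{2\epsilon}-1$. □

*Proof of Theorem 1.4.* If $q\ge1/4$, the upper bound follows from Lemma 4.1 and (2). If $q<1/4$, it follows from (2) and Lemma 3.1, with $Q$ the power of two in $[1/q,2/q)$. Here $\log Q\le n+1$, so $\log Q=O(\sqrt{n\log Q})$.

For the lower bound, let $c$ be the cost and let $q'=q+2^{-n/2}$. For large $n$ we have $p-q'\ge(p-q)/2$, and Theorem 1.1 gives $c^2\ge\frac n2\,d(p\|q')$. If $q\ge1/4$, the first case of (2) shows that $d(p\|q')=\Omega(d(p\|q))$. If $q<1/4$, then $q'\le\min\{1/3,2\sqrt q\}$, and the second case of (2) shows the same.

It remains to prove that $c=\Omega(\log n)$. Comparing the input pairs $(x,x)$ and $(y,x)$ shows that $\|P_x-P_y\|_1\ge2(p-q)$ for all $x\ne y$. These $2^n$ points lie in the unit $L_1$-ball of dimension $2^c$. Comparing volumes gives $2^n\le(1+\frac1{p-q})^{2^c}$, and hence $2^c\ge n/(\sqrt n+1)$. □

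For the second term in Theorem 1.2, we show that on most inputs, part of Alice's message must be spent on randomness.

*Proof of Theorem 1.2.* The upper bound is Lemma 3.1. For the lower bound, put $t=\log Q$ and $\ell=t+\log n$, and consider a $(1,1/Q)$-protocol of cost $c$. We may assume that $c\le2\sqrt{nt}$, since $\sqrt{nt}=\Omega(\ell)$. Let $j=\lfloor(n-1)/c\rfloor$. If $C$ is large enough, then $j\ge\frac14\sqrt{n/t}$.

Let $S_x$ consist of the $j$ most likely messages in the support of $P_x$, or of the whole support if it is smaller. Call $x$ *heavy* if $P_x(S_x)>1/Q$.

Distinct heavy inputs $x,y$ have $S_x\ne S_y$. Indeed, when Bob holds $y$, every message in $S_y$ leads to acceptance with certainty. So if $S_x=S_y$, the pair $(x,y)$ would be accepted with probability greater than $1/Q$. There are therefore at most $2^{cj}\le2^{n-1}$ heavy inputs.

If $x$ is not heavy, then the messages outside $S_x$ have total probability at least $1/2$, and each has probability at most $1/(Qj)$. Thus
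$$H(P_x)\ \ge\ h:=\tfrac12\log(Qj)\ \ge\ \ell/4-1.$$

Restrict both players to a set of $2^{n-1}$ inputs that are not heavy. This gives a protocol for $\mathrm{EQ}_{n-1}$ in which Alice's message carries at most $c-h$ bits. We have $d(1\|1/Q+2^{-\ell})=t-\log(1+1/n)\ge t(1-2/n)$, so Theorem 1.1 yields
$$(c-h/2)^2\ \ge\ (c-h)\,c\ \ge\ (n-\ell-3)\,t.$$
Using $\sqrt{1-z}\ge1-z$ for $z\in[0,1]$, we conclude that
$$c\ \ge\ \sqrt{nt}+\frac\ell8-\frac12-(\ell+3)\sqrt{t/n}.$$
Since $t/n\le1/C$ and $\ell\ge\log C$, this is at least $\sqrt{nt}+\ell/16$ when $C$ is large enough. □

*Remark.* It is noted in [13] that their route from Equality to uniformity testing does not recover the dependence on the distance parameter. The information form of Theorem 1.1 does recover it.

Following the idea of [6], take a code $E:\{0,1\}^n\to\{\pm1\}^N$ with $N=O(n)$ and distance $N/4$. For $\gamma\le1/4$ and $z\in\{\pm1\}^N$, define the distribution $\mu_z(i,\pm)=(1\pm4\gamma z_i)/(2N)$. Alice sends $s$ samples from $\mu_{E(x)}$, and Bob sends $s$ samples from $\mu_{-E(y)}$. The referee can then produce $s$ samples from the equal mixture, which is uniform if $x=y$ and $\gamma$-far from uniform otherwise.

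By (F2) with $\sigma$ uniform, each message carries $O(s\gamma^2)$ bits. So a tester with rejection probabilities at most $\delta$ on the uniform distribution and at least $\tau\delta$ on far ones, for constant $\tau>1$ and $\delta\ge1/N$, needs $s=\Omega(\sqrt{\delta N}/\gamma^2)$ samples. The resulting bound for distributed testers was proved earlier, by other means, in [21].

## 6 THE ANONYMOUS CASE

In an anonymous protocol, both players draw their message from the same family of distributions $P_x$. For the upper bound we use symmetric matrices, whose rows and columns coincide.

**Lemma 6.1.** *For every prime power $Q$, there is an anonymous $(1,1/Q)$-protocol for $\mathrm{EQ}_n$ of cost $\sqrt{2n\log Q}+O(\log(nQ))$.*

*Proof.* Keep $t$ and $r$ from Section 3, and let $m=\lceil\sqrt{2n/t}\,\rceil+4r$. There are at least $Q^{m^2/2}$ symmetric $m\times m$ matrices. At most $Q^{2mr}$ matrices have rank below $r$, since each is the product of an $m\times r$ matrix and an $r\times m$ matrix.

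A greedy choice therefore gives at least $Q^{m(m-4r)/2}\ge2^n$ symmetric matrices whose pairwise differences have rank at least $r$. Use them as the code $E$ in the proof of Lemma 3.1. Since $u^\top E(x)$ is the transpose of $E(x)u$, the two players now run the same algorithm. □

For the lower bound, suppose we narrow down the input by revealing messages one at a time. Each revealed message reduces the information carried by a fresh message by about $d(p\|q)$. Since the players are anonymous, each step therefore reveals less than the previous one. The total is an arithmetic series with sum about $c^2/(2d(p\|q))$, and it must reach $n$. We make this precise with a quadratic potential. The update step is a multiplicative-weights update, related to the use of relative entropy in [19].

**Lemma 6.2.** *Fix $0<q<p\le1$ and $0<K<d(p\|q)$. Every anonymous $(p,q)$-protocol for $\mathrm{EQ}_n$ of cost $c$ satisfies $c^2\ge2Kn-O(1)$.*

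*Proof.* All implied constants depend only on $p$, $q$ and $K$. Recall that $d(p\|q)=\sup_{\lambda>0}\big(\lambda p-\log(1+q(2^\lambda-1))\big)$. So we can fix $\lambda,\eta>0$ with
$$\lambda p-\log\big(1+(q+\eta)(2^\lambda-1)\big)\ \ge\ K+2\eta.\tag{4}$$
Let $S$ be a nonempty set of inputs that maximizes
$$\Phi(S)=\log|S|-\frac{\mathrm{rad}(S)^2}{2K}.$$
Comparing with the set of all inputs gives $\log|S|\ge\Phi(S)\ge n-c^2/(2K)$. It therefore suffices to show that $|S|=O(1)$, and we may assume that $|S|\ge1/\eta$.

Let $R=\mathrm{rad}(S)$, and let $\sigma$ be the mixture given by (F3). Write $\phi(w,z)$ for the probability that the referee accepts when Alice sends $w$ and Bob sends $z$. For each $z$, define a distribution
$$\sigma_z(w)=\sigma(w)\,2^{\lambda\phi(w,z)}/W_z,$$
where $W_z\in[1,2^\lambda]$ is the normalizing constant. For $x\in S$, the *gain* of $z$ is
$$g(x,z)=D(P_x\|\sigma)-D(P_x\|\sigma_z)=\lambda\,\mathrm E_{w\sim P_x}\phi(w,z)-\log W_z\ \in\ [-\lambda,\lambda].$$

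Let $X$ be uniform on $S$, and let $Z\sim P_X$. A sample $w\sim\sigma$ is Alice's message on a random input from $S$. If it is drawn independently of $(X,Z)$, this input equals $X$ with probability $1/|S|\le\eta$, and so $\mathrm E\,\phi(w,Z)\le q+\eta$.

By convexity, $2^{\lambda\phi}\le1+(2^\lambda-1)\phi$, and hence $\mathrm E\,W_Z\le1+(q+\eta)(2^\lambda-1)$. Equal inputs are accepted with probability at least $p$. Jensen's inequality and (4) now give $\mathrm E\,g(X,Z)\ge K+2\eta$.

Let $G$ be $g(X,Z)$ rounded down to a multiple of $\eta$. Then $G$ is bounded, takes $O(1)$ values, and has $\mathrm E\,G\ge K+\eta$. Given $(Z,G)$, the input $X$ lies in the set
$$S'=\{x\in S: g(x,Z)\ge G\}.$$
The distribution $\sigma_Z$ shows that $0\le\mathrm{rad}(S')\le R-G$. Since $\Phi(S')\le\Phi(S)$,
$$\log|S|-\log|S'|\ \ge\ \frac{R^2-(R-G)^2}{2K}\ \ge\ \frac{RG}K-O(1).$$
Taking expectations, and using $H(X\mid Z,G)\le\mathrm E\log|S'|$, we get
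$$I(X;Z,G)\ \ge\ R\,(1+\eta/K)-O(1).$$
On the other hand, $I(X;Z,G)\le I(X;Z)+H(G)\le R+O(1)$ by (F3). This is where anonymity is used: Bob's message is bounded by the same radius as Alice's. It follows that $R=O(1)$.

On inputs from $S$, both messages therefore carry $O(1)$ bits. Let $n'=\lfloor\log|S|\rfloor$, and apply Theorem 1.1 to $2^{n'}$ of these inputs with $\ell=n'/2$. This shows that $n'=O(1)$, as required. □

Theorem 1.5 follows from Lemmas 6.1 and 6.2, by letting $K$ tend to $d(1\|1/Q)=\log Q$.

## 7 LOWER BOUND FOR ARBITRARY FUNCTIONS

Lemma 5.1 does not refer to the function being computed. We now show that under its distribution, any function with a short protocol resembles Equality. Every column is nearly constant, and almost every row is an exception in some column.

*Proof of Theorem 1.6.* Let $K=\min\{d(p\|q),d(q\|p)\}$, and consider a $(p,q)$-protocol for $f$ of cost $c$. We may assume that $c\le\sqrt{nK}$. Restrict Alice to $2^n$ inputs with distinct rows. Apply Lemma 5.1 with $a=c$ and $\ell=\sqrt n$, and let $X\sim\pi$. Write $\kappa=c/(n-\ell)=o(1)$.

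*Columns are nearly constant.* Fix an input $y$ of Bob, and let $F=f(X,y)$. Call the less likely value of $F$ the *minority value* of column $y$, breaking ties arbitrarily. Let $\theta\le1/2$ be its probability, and suppose that $\theta>0$.

When Bob holds $y$, the referee's output is a randomized function of $M_A$. Conditioning on the minority value changes the acceptance probability by at least $(1-\theta)(p-q)\ge(p-q)/2$. By data processing and Pinsker's inequality, $I(F;M_A)\ge\theta(p-q)^2/2$.

By Lemma 5.1, however, $I(F;M_A)\le\kappa H(F)\le\kappa\,\theta\log(e/\theta)$. So in every column,
$$\theta\ \le\ \theta_0:=e\cdot2^{-(p-q)^2/(2\kappa)}=o(1).$$

*Each row chooses a column.* The rows are distinct, so at most one input $x_0$ takes the majority value in every column. For each $x\ne x_0$, choose a column $y(x)$ in which $f(x,y(x))$ is the minority value. Choose $y(x_0)$ arbitrarily.

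Give Bob the input $y(X)$. Let $V=f(X,y(X))$ if $X\ne x_0$, and let $V=\bot$ otherwise. Then $\Pr[V=\bot]\le2^{-\ell}$. The pair $Z=(V,M_B)$ is independent of $M_A$ given $X$, and $H(Z)\le c+2$. By Lemma 5.1,
$$\kappa(c+2)\ \ge\ I(Z;M_A)\ =\ \sum_v\Pr[V=v]\cdot D\big(P_{M_AM_B\mid V=v}\,\big\|\,P_{M_A}\times P_{M_B\mid V=v}\big),\tag{5}$$
where the subscripts indicate which joint or conditional distribution is meant.

In each divergence, the second distribution describes a run in which Alice's input is a fresh sample from $\pi$. This sample takes the minority value of Bob's column with probability at most $\theta_0$. Consequently:

- For $v=1$, the referee accepts the first distribution with probability at least $p$, and the second with probability at most $q+\theta_0$.
- For $v=0$, the referee rejects the first distribution with probability at least $1-q$, and the second with probability at most $1-p+\theta_0$.

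The term for $v=\bot$ is nonnegative. By (F1), the right side of (5) is thus at least
$$(1-2^{-\ell})\cdot\min\big\{d(p\|q+\theta_0),\ d(1-q\|1-p+\theta_0)\big\}\ =\ K-o(1).$$
Therefore $c(c+2)\ge(1-o(1))\,nK$. □
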